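\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage,charter}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\hat}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\{0,1\}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
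\newcommand{\bT}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nand}{\operatorname{NAND}}
\newcommand{\sigpt}{\Sigma_2^p}

\title{Short proofs of hardness and proximity-based approximation\\ for integer bilevel programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bilevel programs whose follower minimizes a strictly convex quadratic function over $\Z^n$.
Sankaranarayanan and Vatsalya showed that these programs are $\sigpt$-hard, and that relaxing the follower's integrality gives an additive approximation.
We give short proofs of both results.
For hardness, one quadratic function makes the follower evaluate a Boolean circuit, which settles the optimistic and pessimistic versions together.
For approximation, a known rounding inequality replaces the flatness theorem.
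The resulting error bound is $L\sqrt{n\kappa}$, where $L$ is the Lipschitz constant of the leader's objective in the follower's variables and $\kappa$ is the condition number of the follower's matrix.
This implies the original bound in every dimension in which that bound is valid, including all $n\ge4$.
Our reduction also shows that no polynomial-time algorithm with an $NP$ oracle improves the leading constant, unless the polynomial hierarchy collapses.
\end{abstract}

\section{Introduction}
In a bilevel program, a \emph{leader} commits to a decision, and a \emph{follower} then solves an optimization problem that depends on it.
The leader's cost involves both decisions.
If the follower's variables are integers, even evaluating one decision of the leader means solving an integer program.
A common remedy is to let the leader plan as though the follower's variables were continuous.

\citet{SV24}, hereafter SV, analyze the case where the follower has a convex quadratic objective and no constraints other than integrality.
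They have two principal results.
The problem is $\sigpt$-hard (their Theorems~1 and~2), and the remedy above has a bounded additive error (their Theorem~3, which they call the main approximation theorem).
This paper reproves both, without using any of their lemmas.

First, we prove hardness directly from quantified satisfiability (Theorem~\ref{thm:hard}).
The reduction of SV starts from a subset-sum problem.
It uses padding and dummy items, large penalty constants, a preliminary call to an $NP$ oracle, and a further perturbation for the optimistic version.
Ours needs none of these.
It rests on the fact that, for an integer $t$, the number $t(t-1)$ is either $0$ or at least $2$.

Next, we prove the main approximation theorem (Theorem~\ref{thm:main}) with two displayed chains of inequalities, \eqref{eq:round} and \eqref{eq:chain}.
SV import a proximity bound that is derived from the flatness theorem.
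We only compare the follower's integer optimum with the rounded continuous optimum.
This comparison is not new, and we credit it below.
Our contribution here is to show that it suffices and gives the best constant: the bound of SV, stated with a flatness constant $\phi_n$, is valid exactly when $\phi_n\ge2\sqrt n$, and it then follows from ours.
This condition holds for all $n\ge4$.
In the smallest dimensions the original constant needs a correction (Remark~\ref{rem:small}).

Finally, a small change to the reduction shows that the leading constant is optimal among all polynomial-time algorithms with an $NP$ oracle, unless $\sigpt=P^{NP}$ (Theorem~\ref{thm:limit}).
To our knowledge, this is new.

\section{Literature Review}
We first discuss work related to hardness, and then work related to proximity.

\citet{Jeroslow85} proved $\sigpt$-hardness of binary linear bilevel programs by encoding quantified formulas.
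\citet{SC26} present a short form of this encoding, and adapt it to pricing problems by setting a penalty of $2$ against a reward of $1$.
Our reduction has the same outline.
However, their followers enforce the formula through linear constraints, which are not available here.
The only earlier proof that we know for an unconstrained follower is that of SV.
It adapts a bilevel knapsack reduction of \citet{Caprara14} and relies on the hardness of \textsc{Subset-Sum-Interval} \citep{EW13}.

The devices that we combine are known separately.
The description of a NAND gate by the condition $a+b+2c-2\in\B$ comes from the zero-knowledge proofs of \citet{GOS06}; see also \citet{DFGK14}.
SV use the penalty $t(t-1)$ to make single variables binary.
\citet{BGS17} apply an equivalent penalty to affine forms when reducing Max-2-SAT to the closest vector problem.
\citet{Vallentin26} also passes from quantified satisfiability to quadratic optimization, in order to study the covering radius of a lattice.

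On the proximity side, the bound used by SV is due to \citet{S24}.
Rounding coordinates to find a nearby lattice point is classical \citep{Babai86}.
The estimate $\frac12\sqrt{n\kappa}$ of Proposition~\ref{prop:round} is obtained by rounding in \citet[proof of Lemma~E.1]{CZMB26}, for all smooth strongly convex functions, as part of a study of sample complexity.
We include its one-line proof and claim no novelty for it.
We are not aware of an earlier use of it for bilevel programs.

\section{Problem Formulation}
Let $\bQ$ be a symmetric positive definite $n\times n$ matrix with largest eigenvalue $\lambda_1$ and smallest eigenvalue $\lambda_n$.
We write $\kappa=\lambda_1/\lambda_n$ and $\norm{\by}_\bQ=\sqrt{\by^\top\bQ\by}$.
Let $X\subseteq\Z^{p}$ be the nonempty set of decisions that satisfy the leader's constraints.

\begin{definition}[Integer Convex Quadratic Bilevel Program]
Given $\bx\in X$, the follower chooses
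\begin{equation}\label{eq:follower}
\by(\bx)\ \in\ \arg\min_{\by\in\Z^n}\left\{\tfrac12\by^\top\bQ\by+(\bC\bx+\bb)^\top\by\right\}.
\end{equation}
For given functions $h:X\to\R$ and $d:\R^n\to\R$, the leader's problem is
\begin{equation}\label{eq:icb}
f^\star=\inf_{\bx\in X}F(\bx),\qquad\text{where } F(\bx)=h(\bx)+d(\by(\bx)).\tag{ICB-Quad}
\end{equation}
Ties in \eqref{eq:follower} are broken to minimize $d$ in the \emph{optimistic} version, and to maximize $d$ in the \emph{pessimistic} version.
\end{definition}

The follower's continuous minimizer is $\hat\by(\bx)=-\bQ^{-1}(\bC\bx+\bb)$.
Up to a term free of $\by$, the objective in \eqref{eq:follower} equals $\frac12\norm{\by-\hat\by(\bx)}_\bQ^2$.
Hence the optimal responses are the integer points nearest to $\hat\by(\bx)$ in the norm $\norm{\cdot}_\bQ$.
They form a finite nonempty set, so $F$ is well defined.

\begin{definition}[Follower relaxed version]
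The follower relaxed version (FRV) of \eqref{eq:icb} is the problem of minimizing $\hat F(\bx)=h(\bx)+d(\hat\by(\bx))$ over $X$.
\end{definition}

\section{Follower with a convex quadratic objective}

\subsection{Complexity}
We begin with a statement that contains Theorems~1 and~2 of SV.

\begin{theorem}\label{thm:hard}
In both versions of \eqref{eq:icb}, deciding whether $f^\star\le0$ is $\sigpt$-hard under polynomial-time many-one reductions.
This holds even if $X=\B^p$, all data are integers, and the leader's objective is a single variable of the follower.
\end{theorem}

We reduce from the standard complete problem for $\sigpt$, written with the gate $\nand(a,b)=1-ab$.

\begin{definition}[\textsc{Quantified-Circuit}]
An instance is a circuit $\Gamma(\bx,\bz)$ of NAND gates, with inputs $\bx\in\B^p$ and $\bz\in\B^q$, whose last gate is the output.
The question is whether some $\bx$ satisfies $\Gamma(\bx,\bz)=0$ for all $\bz$.
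\end{definition}

\begin{proposition}[\citealp{Stockmeyer76,Wrathall76}]\label{prop:qsat}
\textsc{Quantified-Circuit} is $\sigpt$-complete.
\end{proposition}

The cited result is stated for Boolean formulas.
Each of $\neg,\wedge,\vee$ can be replaced by at most three NAND gates, where the two inputs of a gate may coincide.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\textbf{The instance.}
Given $\Gamma$, the leader chooses $\bx\in\B^p$.
The follower has integer variables $y_1,\dots,y_q$ for the inputs $\bz$, and $y_{q+1},\dots,y_n$ for the gates in order of evaluation.
For $j>q$, let $a_j$ and $b_j$ denote the two variables that feed gate $j$; they are among $x_1,\dots,x_p,y_1,\dots,y_{j-1}$.
Define the affine forms
\[
\ell_j=y_j\quad(j\le q),\qquad\qquad \ell_j=2y_j+a_j+b_j-2\quad(j>q).
\]
The leader minimizes $y_n$, and the follower minimizes
\begin{equation}\label{eq:gadget}
(1-y_n)^2+\sum_{j=1}^n\ell_j(\ell_j-1).
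\end{equation}
After dropping terms free of $\by$, this has the form \eqref{eq:follower}, with integer data computable in polynomial time.
Its part of degree two in $\by$ is $y_n^2+\norm{\bT\by}_2^2$, where $\bT$ is triangular with diagonal entries $1$ or $2$.
So $\bQ$ is positive definite.

\medskip\noindent\textbf{The follower's response.}
Fix $\bx\in\B^p$.
For $a,b\in\B$, exactly one integer $c$ satisfies $2c+a+b-2\in\B$.
It is $c=1$ if $a+b\le1$ and $c=0$ if $a+b=2$; that is, $c=\nand(a,b)$.
By induction on $j$, all the $\ell_j$ lie in $\B$ if and only if $\by$ consists of some $\bz\in\B^q$ followed by the gate values of $\Gamma$ on $(\bx,\bz)$.

At such a point, \eqref{eq:gadget} equals $1-\Gamma(\bx,\bz)\le1$.
At any other integer point it is at least $2$, since every term is nonnegative and some $\ell_j(\ell_j-1)\ge2$.
Therefore \emph{every} optimal response has $y_n=\max_\bz\Gamma(\bx,\bz)$.
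However ties are broken,
\[
f^\star=\min_{\bx\in\B^p}\ \max_{\bz\in\B^q}\Gamma(\bx,\bz),
\]
which is at most $0$ exactly for \textsc{Yes} instances.
\end{proof}

\subsection{Approximation algorithms}

\subsubsection{Guarantees when the FRV is solved exactly}
Algorithm~\ref{alg:rf} is the procedure analyzed by SV, who explain how to run it with an $NP$ oracle when the leader's objective and constraints are linear.
As they do, we assume that the minimum in its first step is attained.

\begin{algorithm}[h]
\caption{The Relaxed Foresight Algorithm}\label{alg:rf}
\begin{algorithmic}[1]
\State Find a minimizer $\bx^\dagger$ of $\hat F$ over $X$, and set $\hat\by^\dagger=\hat\by(\bx^\dagger)$.
\State Compute the integer response $\by^\dagger=\by(\bx^\dagger)$.
\State \Return $(\bx^\dagger,\by^\dagger)$, whose objective value is $f^\dagger=F(\bx^\dagger)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Approximation guarantee.}
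The error is governed by the distance between the follower's integer and continuous minimizers.

\begin{definition}[Proximity]
The proximity $\pi(\bQ)$ is the supremum of $\norm{\bv-\bu}_2$ over all $\bu\in\R^n$ and all $\bv\in\Z^n$ nearest to $\bu$ in the norm $\norm{\cdot}_\bQ$.
\end{definition}

This is the $\ell_2$ proximity of SV, because the continuous minimizer ranges over all of $\R^n$ as the linear term of the quadratic varies.

\begin{proposition}[Rounding; cf.\ \citealp{CZMB26}]\label{prop:round}
We have $\pi(\bQ)\le\frac12\sqrt{n\kappa}$.
If $\bQ$ is diagonal, then $\pi(\bQ)\le\frac12\sqrt n$.
\end{proposition}

\begin{proof}
Let $\bv\in\Z^n$ be nearest to $\bu$ in $\norm{\cdot}_\bQ$, and let $\br$ be obtained by rounding each coordinate of $\bu$ to a nearest integer.
Then
\begin{equation}\label{eq:round}
\lambda_n\norm{\bv-\bu}_2^2\ \le\ \norm{\bv-\bu}_\bQ^2\ \le\ \norm{\br-\bu}_\bQ^2\ \le\ \lambda_1\norm{\br-\bu}_2^2\ \le\ \frac{n\lambda_1}{4}.
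\end{equation}
If $\bQ$ is diagonal, each $v_i$ separately minimizes $(v_i-u_i)^2$, so $|v_i-u_i|\le\frac12$.
\end{proof}

We can now state the main theorem.
It places no assumption on $h$ or $X$ beyond the existence of $\bx^\dagger$.

\begin{theorem}[Ex-ante and ex-post guarantees]\label{thm:main}
Let $d$ be $L$-Lipschitz in the $\ell_2$ norm on a set containing $\by(\bx)$ and $\hat\by(\bx)$ for all $\bx\in X$.
In both versions of \eqref{eq:icb}, Algorithm~\ref{alg:rf} satisfies
\begin{subequations}
\begin{align}
f^\dagger\ &\le\ f^\star+2L\,\pi(\bQ)\ \le\ f^\star+L\sqrt{n\kappa},\label{eq:ante}\\
f^\dagger\ &\le\ f^\star+L\bigl(\pi(\bQ)+\norm{\by^\dagger-\hat\by^\dagger}_2\bigr).\label{eq:post}
\end{align}
\end{subequations}
If $\bQ$ is diagonal, then $f^\dagger\le f^\star+L\sqrt n$.
\end{theorem}

\begin{proof}
Every $\bx\in X$ satisfies $|F(\bx)-\hat F(\bx)|\le L\norm{\by(\bx)-\hat\by(\bx)}_2\le L\pi(\bQ)$.
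Since $\bx^\dagger$ minimizes $\hat F$,
\begin{equation}\label{eq:chain}
f^\dagger-L\norm{\by^\dagger-\hat\by^\dagger}_2\ \le\ \hat F(\bx^\dagger)\ \le\ \hat F(\bx)\ \le\ F(\bx)+L\pi(\bQ).
\end{equation}
Taking the infimum over $\bx$ gives \eqref{eq:post}.
The other bounds follow from $\norm{\by^\dagger-\hat\by^\dagger}_2\le\pi(\bQ)$ and Proposition~\ref{prop:round}.
\end{proof}

\paragraph{Comparison with the flatness bound.}
Theorem~3 of SV consists of \eqref{eq:post}, the diagonal bound with $2L\sqrt n$ in place of $L\sqrt n$, and \eqref{eq:ante} with $2L\frac{\phi_n}{4}\sqrt\kappa$ in place of $L\sqrt{n\kappa}$.
Here $\phi_n$ is a flatness constant: every convex body in $\R^n$ without interior integer points has width at most $\phi_n$ along some $\bc\in\Z^n\setminus\{\mathbf 0\}$.
The width along $\bc$ is the length of the range of $\bc^\top\by$ over the body.
Only the bound involving $\phi_n$ remains to be compared with ours.
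The following example lets us do so exactly.

\begin{example}\label{ex:tight}
Let $0<\delta<\frac13$ and $X=\B$.
The leader minimizes $\one^\top\by-3\delta nx$, and the follower minimizes $\frac12\norm{\by}_2^2-(\frac12-\delta+2\delta x)\one^\top\by$.
Thus $\bQ=\bI$, $\kappa=1$ and $L=\sqrt n$.
The responses are unique, with the following values.
\[
\begin{array}{c|cc|cc}
x&\hat\by(x)&\hat F(x)&\by(x)&F(x)\\ \hline
0&(1/2-\delta)\one&(1/2-\delta)n&\mathbf 0&0\\
1&(1/2+\delta)\one&(1/2-2\delta)n&\one&(1-3\delta)n
\end{array}
\]
The algorithm selects $x=1$, so $f^\dagger-f^\star=(1-3\delta)L\sqrt{n\kappa}$.
\end{example}

\begin{proposition}\label{prop:flat}
Fix $n$ and a number $\phi$.
If $\phi\ge2\sqrt n$, then $\pi(\bQ)\le\frac\phi4\sqrt\kappa$, and so under the hypotheses of Theorem~\ref{thm:main},
\[
f^\dagger\ \le\ f^\star+2L\,\pi(\bQ)\ \le\ f^\star+2L\,\tfrac{\phi}{4}\sqrt\kappa .
\]
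If $\phi<2\sqrt n$, then some instance has $f^\dagger>f^\star+2L\frac\phi4\sqrt\kappa$.
For $n\ge4$, every flatness constant satisfies $\phi_n\ge2\sqrt n$.
\end{proposition}

\begin{proof}
The first claim follows from Proposition~\ref{prop:round}, and the second from Example~\ref{ex:tight} with $\delta$ small.
For the third, consider the simplex $\{\by\ge\mathbf 0:\one^\top\by\le n\}$.
It has no interior integer point, because $n$ positive integers sum to at least $n$.
If $\bc\in\Z^n$ has $c_i\ne0$, its values at the vertices $\mathbf 0$ and $n\mathbf e_i$ differ by at least $n$.
Hence $\phi_n\ge n$, and $n\ge2\sqrt n$ for $n\ge4$.
\end{proof}

\begin{remark}\label{rem:small}
With the explicit value $n^{5/2}$ that SV quote for $\phi_n$, the condition $\phi_n\ge2\sqrt n$ holds for all $n\ge2$ and fails for $n=1$.
The least flatness constants are $\phi_1=1$, $\phi_2=1+2/\sqrt3$ \citep{Hurkens90} and, according to a recent preprint, $\phi_3=2+\sqrt2$ \citep{Liu26}.
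Each is below $2\sqrt n$, so the flatness form of the bound is false with these three values.
Theorem~\ref{thm:main} holds in every dimension and does not depend on these citations.
\end{remark}

The same two chains give a finer bound when $d$ is linear.

\begin{theorem}\label{thm:linear}
If $d(\by)=\bd^\top\by$, then $f^\dagger\le f^\star+\sqrt{n\lambda_1\,\bd^\top\bQ^{-1}\bd}$.
\end{theorem}

\begin{proof}
Put $E=\frac12\sqrt{n\lambda_1\,\bd^\top\bQ^{-1}\bd}$.
By the Cauchy--Schwarz inequality and \eqref{eq:round},
\[
|F(\bx)-\hat F(\bx)|\ \le\ \sqrt{\bd^\top\bQ^{-1}\bd}\ \norm{\by(\bx)-\hat\by(\bx)}_\bQ\ \le\ E .
\]
Hence $f^\dagger-E\le\hat F(\bx^\dagger)\le\hat F(\bx)\le F(\bx)+E$ for all $\bx\in X$.
\end{proof}

Theorem~4 of SV is this bound with $\phi_n/\sqrt8$ in place of $\sqrt n$.
It follows whenever $\phi_n\ge\sqrt{8n}$, in particular for $n\ge8$, and Example~\ref{ex:tight} violates it otherwise.

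\subsubsection{Guarantees when the FRV is solved approximately}
Changing the middle inequality of \eqref{eq:chain} recovers Theorem~5 of SV.

\begin{theorem}
Let $d$ be as in Theorem~\ref{thm:main}.
Suppose that $\bx'\in X$ satisfies $\hat F(\bx')\le\alpha\inf_X\hat F+\beta$, with $\alpha\ge1$ and $\beta\ge0$.
Then $F(\bx')\le\alpha f^\star+\beta+(\alpha+1)L\pi(\bQ)$.
\end{theorem}

\begin{proof}
For all $\bx\in X$, we have $F(\bx')-L\pi(\bQ)\le\hat F(\bx')\le\alpha\hat F(\bx)+\beta\le\alpha\bigl(F(\bx)+L\pi(\bQ)\bigr)+\beta$.
\end{proof}

\subsubsection{Limits for any algorithm with an $NP$ oracle}
Example~\ref{ex:tight} shows that the leading constant in \eqref{eq:ante} is exact for Algorithm~\ref{alg:rf}.
We now show that a different algorithm is unlikely to lower it.

\begin{theorem}\label{thm:limit}
Fix $0<\varepsilon<1$ and either version of \eqref{eq:icb}.
Consider instances with integer data, $X=\B^p$, $h=0$, $d(\by)=\bd^\top\by$ and $L=\norm{\bd}_2$.
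If a polynomial-time algorithm with an $NP$ oracle always finds $\bx\in X$ with $F(\bx)\le f^\star+(1-\varepsilon)L\sqrt{n\kappa}$, then $\sigpt=P^{NP}$.
\end{theorem}

\begin{proof}
Take an instance $\Gamma$ of \textsc{Quantified-Circuit}, and let $m$ be $q$ plus its number of gates.
Put $k=\lceil1/\varepsilon\rceil$ and $N=km$.
Replace the last gate by $N$ identical copies, and form \eqref{eq:gadget} for the new circuit.
It has $n=m-1+N\le(1+\varepsilon)N$ follower variables.
Let $\bQ_0$ be its Hessian in $\by$.

Add $M\sum_jy_j(y_j-1)$ to the follower's objective, where $M=k\tr\bQ_0$.
This term is nonnegative on $\Z^n$ and vanishes at the old optimal responses, which are binary.
So the optimal responses do not change.
The new Hessian $\bQ_0+2M\bI$ has all its eigenvalues in $[2M,\,2M+\tr\bQ_0]$, so $\kappa\le1+\varepsilon$.

Let the leader minimize the sum of the $N$ copies of the output.
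This instance is built in polynomial time, and $L=\sqrt N$.
By the proof of Theorem~\ref{thm:hard}, $F(\bx)=N\max_\bz\Gamma(\bx,\bz)\in\{0,N\}$.
The permitted error is
\[
(1-\varepsilon)L\sqrt{n\kappa}\ \le\ (1-\varepsilon)(1+\varepsilon)N\ <\ N,
\]
so the algorithm returns an optimal $\bx$.
Then $\Gamma$ is a \textsc{Yes} instance exactly when $\Gamma(\bx,\cdot)$ is unsatisfiable, which one more oracle call decides.
Proposition~\ref{prop:qsat} now gives $\sigpt=P^{NP}$.
\end{proof}

These instances have $\kappa$ close to $1$.
We do not claim that \eqref{eq:ante} is tight for each larger value of $\kappa$.

\section{Extension to an integer-linear follower}
SV also treat a follower who maximizes $\bd^\top\by$ over $\{\by\in\Z^n:\bD\by\le\bb(\bx)\}$, against a leader who minimizes $h(\bx)+\bd^\top\by$.
Assume that $\bD$ is an integer matrix whose subdeterminants are at most $\Delta$ in absolute value.
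Assume also that, for each $\bx\in X$, the follower's problem and its linear relaxation have optimal solutions.
Define $F$, $\hat F$ and Algorithm~\ref{alg:rf} from these solutions as before.
For this extension we use the same classical result as SV.

\begin{proposition}[\citealp{Cook86}]\label{prop:cook}
Under these assumptions, each optimal solution of the linear relaxation lies within $\ell_\infty$ distance $n\Delta$ of some optimal integer solution.
\end{proposition}

The relaxation now errs in one direction only, which halves the error bound in Theorem~7 of SV.

\begin{theorem}
For the integer-linear follower, $f^\dagger\le f^\star+n\Delta\norm{\bd}_1$.
\end{theorem}

\begin{proof}
Relaxing a maximization problem cannot lower its value, so $F\le\hat F$.
Proposition~\ref{prop:cook} gives $\hat F\le F+n\Delta\norm{\bd}_1$.
Thus $f^\dagger\le\hat F(\bx^\dagger)\le\hat F(\bx)\le F(\bx)+n\Delta\norm{\bd}_1$ for all $\bx\in X$.
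\end{proof}

\end{document}
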